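# The Price of Learning in On-Line Budget-Limited Crowdsensing: From Worst-Case and Smoothed Perspectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowdsensing platform with budget $B$ must hire at least $K$ of the $N$ workers present in each time slot, through an auction that is truthful in that slot. A worker's quality is an unknown $\alpha$-Hölder function ($\alpha\le1$) of an $M$-dimensional context. Li, Chai, Yang, Hu and Duan bounded the regret of their on-line CACI mechanism against a second-price baseline by $O(B)$, and regarded this as the price of on-line arrivals. In this paper we determine that price, for fixed $K$ and for bids and qualities in fixed, sufficiently wide, positive ranges. When bids are unrestricted, every mechanism has regret $\Omega(B)$. We then suppose that the bids in each slot are independent with densities at most $\phi$, while the contexts and the densities are chosen adaptively. For every $N>K$, every $\phi$ above a constant and all large $B$, the minimax regret is
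$$\widetilde\Theta\Big(\min\Big\{B,\;N\phi\,B^{\frac{\alpha+M}{2\alpha+M}}\Big\}\Big).$$
A refinement of on-line CACI attains this rate. The lower bound hides one bit in the parities of many small quality perturbations. No mechanism can detect the bit, but the baseline's spending depends on it. For fixed $N$, the rate remains tight under non-adaptive arrivals, even if the rewards of unselected workers are observed.

## I. Introduction

Crowdsensing platforms recruit workers whose costs are private, whose sensing qualities are unknown, and who may leave at any time. Li et al. [1] address these difficulties by learning quality as a function of context. Their on-line *Context-Aware CMAB-based Incentive* (CACI) mechanism ranks the available workers by the ratio of an upper confidence bound (UCB) to the bid, hires the top $K$, and pays critical prices. Its regret is measured against a *baseline* that runs the same auction with the true qualities.

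The guarantee in [1, Theorem 3] has leading term $\varepsilon_0B$, where $\varepsilon_0$ exceeds the largest possible reward per unit of budget. Hence it also holds for a mechanism that hires nobody. The authors attribute the linear term to on-line arrivals but give no lower bound. In their experiments, where bids are drawn at random, the regret is small.

It is not obvious that learning should be expensive here, since the baseline does not look ahead. The difficulty comes from near-ties. Two workers may have almost the same quality-to-bid ratio and very different prices. Choosing between them hardly affects the current reward per unit of payment, but it decides how much budget is left for later. If the choice is correlated with future arrivals, the baseline behaves as though it knew the future. To quantify this effect, we bound the densities of the bids by $\phi$.

Let $\beta=\frac{\alpha+M}{2\alpha+M}$. Our contributions are as follows. Throughout, $K$ is fixed and truthfulness is required slot by slot, as in [1]. The lower bounds need a large budget and the parameter ranges of Assumption 2.

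- For independent bids with densities at most $\phi$, we prove that a refined on-line CACI mechanism has regret $O(N\phi B^\beta\ln B)$, even under adaptive arrivals (Theorem 1).
- For unrestricted bids, we construct an example with three contexts on which every mechanism has regret at least $B/(100K)-O(1)$ (Theorem 3).
- As our main result, we show that the first bound, capped at $B$, is optimal up to logarithms jointly in $B$, $N$ and $\phi$, for $\phi$ above a constant (Theorem 4). The only adaptivity used is that a group of workers departs after a given number of hires. For fixed $N$, none is needed.

In particular, a massive crowd cancels the benefit of random bids. Under adaptive arrivals, about $B^{\alpha/(2\alpha+M)}$ workers per slot force nearly linear regret even when $\phi$ is a constant.

Sec. II reviews related work and Sec. III describes the model. We analyze the refined mechanism in Sec. IV, prove the lower bounds in Sec. V, and conclude in Sec. VI. The propositions are proved in the appendices.

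## II. Related Work

When bidders can manipulate learning across rounds, deterministic truthful bandit auctions face $\Omega(T^{2/3})$ lower bounds [2], [3]. Chen, Feng and Zhao [4] study this issue in contextual procurement with fixed bids, and count the allocation mistakes of UCB under a gap condition. For truthfulness within each round, Feng, Liaw and Zhou [5] and Zhang and Luo [6] obtain $\widetilde O(\sqrt T)$ regret against a second-price oracle under adversarial bids, for finitely many ads or predictors. Our comparison of prices in Lemma 2(a) follows the optimism argument of [5]. None of these models has a budget. Theorem 3 shows that a budget rules out sublinear regret under adversarial bids.

The dilemma between spending and saving is known from adversarial bandits with knapsacks [7], and we borrow the idea of a common past followed by a rich or a poor future. The benchmark in [7] is optimized in hindsight, whereas ours is a fixed greedy rule. With one resource and costs bounded away from zero, sublinear regret against the best fixed arm is possible [8].

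Our arrival model follows the smoothed analysis of contextual bandits [9]. The exponent $\beta$ is classical for nonparametric contextual bandits without a margin condition. In that setting, making near-ties rare improves the exponent [10], so the classical lower bound does not carry over to smooth bids. We instead use priors with matching moments, a technique from the estimation of nonsmooth functionals [11], together with Myerson's virtual costs [12]. We know of no earlier lower bound or sublinear upper bound for the on-line problem of [1].

## III. System Model and Problem Description

### A. On-Line System Model

We scale costs to lie in $[b_{\min},1]$, where $b_{\min}>0$. There are $T=\lceil B/(Kb_{\min})\rceil$ slots, which is enough to exhaust the budget. In each slot, $N>K$ workers present contexts $s_i\in[0,1]^M$ and bids $b_i$. A selected worker yields an independent Bernoulli reward with mean $\mu_i=\mu(s_i)$, which the mechanism observes.

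**Assumption 1 (Hölder condition).** The function $\mu$ takes values in $[\mu_{\min},1]$ with $\mu_{\min}>0$, and $|\mu(s)-\mu(s')|\le L\|s-s'\|^\alpha$ with $0<\alpha\le1$.

An exponent above one would force $\mu$ to be constant. We impose the constraints of the on-line problem in [1].

**Definition 1 (Admissibility).** A possibly randomized on-line mechanism is *admissible* if it satisfies the following.

- *Robustness and feasibility.* In each slot it either selects at least $K$ workers or stops for good.
- *Budget.* Only selected workers are paid, and the total payment is at most $B$.
- *Truthfulness and individual rationality.* Fix any history, random seed and bids of the other workers. Bidding its cost maximizes a worker's utility in the current slot and makes that utility nonnegative. The utility is payment minus cost if the worker is selected, and zero otherwise.

We therefore identify bids with costs.

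### B. Baseline Mechanism

Given positive scores $\nu=(\nu_i)$, the auction $\mathcal A(\nu)$ selects the $K$ workers with the largest ratios $\nu_i/b_i$, breaking ties by index. It pays winner $i$ the amount $\min\{1,\nu_i/\rho_{K+1}\}$, where $\rho_{K+1}$ is the $(K+1)$-th largest ratio. This is the critical bid of $i$, and it is at least $b_i$.

The baseline [1, Algorithm 2] executes $\mathcal A(\mu)$ in every slot in which it can afford the payments. If it skips a slot, less than $K$ remains. If it never skips, it spends at least $TKb_{\min}\ge B$. In either case it spends more than $B-K$.

### C. Problem Formulation

An *instance* consists of $\mu$ and an arrival process, which specifies the contexts and the bid distributions at the start of each slot. The process is *oblivious* if these are fixed in advance, and *adaptive* if they may depend on the past.

**Definition 2 (Smoothness).** An instance is $\phi$-*smooth* if, conditionally on everything determined earlier, the $N$ bids of each slot are independent and have densities at most $\phi$.

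Necessarily $\phi\ge1$. Let $R$ and $R^*$ be the total qualities hired by a mechanism and by the baseline on the same arrival sequence. The *regret* is $\mathbb E[R^*-R]$, and it never exceeds $B/b_{\min}$.

Constants, including those in $O(\cdot)$ and in "large $B$", may depend on $K,M,\alpha,L,b_{\min},\mu_{\min}$. They do not depend on $B$, $N$ or $\phi$.

## IV. A Refined On-Line CACI Mechanism

### A. Mechanism Design

Partition the context space into $d^M$ equal cubes, where $d=\lceil B^{1/(2\alpha+M)}\rceil$. Qualities within a cube differ by at most $\delta=L(\sqrt M/d)^\alpha$. Let $\lambda(Q)$ be the number of rewards observed so far from cube $Q$, and let $\bar r(Q)$ be their mean (zero if there are none).

> **Algorithm 1.** In each slot, stop if the residual budget is below $K$. Otherwise:
>
> 1. For each worker $i$, whose context lies in cube $Q$, compute
> $$w_i=2\delta+2\sqrt{\frac{2\ln B}{\max\{1,\lambda(Q)\}}},\qquad u_i=\min\{1,\ \bar r(Q)+w_i/2\}.$$
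> 2. Execute $\mathcal A(u)$.
> 3. Observe the winners' rewards and update $\lambda$ and $\bar r$.

Compared with [1, Algorithm 4], the partition is finer, the index accounts for $\delta$, and there is no initialization phase. The mechanism does not need to know $\phi$.

### B. Regret Analysis

**Theorem 1.** *For $B\ge2$, the regret of Algorithm 1 on every $\phi$-smooth instance, adaptive or oblivious, is $O(\min\{B,\ N\phi B^\beta\ln B\})$.*

*Proof.* For the analysis, continue Algorithm 1 after it stops, with simulated rewards, up to slot $T$. Let $W_t$ and $P_t$ be the winners and the total payment of $\mathcal A(u)$ in slot $t$. Define $W_t^*$ and $P_t^*$ likewise for $\mathcal A(\mu)$, whether or not it is executed. Put
$$Z=\sum_{t\le T}\mathbb I(W_t\ne W_t^*),\qquad D=\sum_{t\le T}\max\{0,\,P_t-P_t^*\}.$$

**Proposition 1.** *On every sample path, $R^*-R\le KZ+(K+D)/b_{\min}$.*

**Proposition 2.** *Both $\mathbb E Z$ and $\mathbb E D$ are $O(N\phi B^\beta\ln B)$.*

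Combining the two propositions with the bound $B/b_{\min}$ gives the theorem. ∎

Here a disagreement with the baseline is charged a constant, however close the two ratios are. The key to Proposition 2 is that a worker hired with probability $q$ is hired *by mistake* with probability $O(\phi w_i\sqrt{Nq})$. A cube that causes many mistakes therefore also supplies many samples.

### C. Truthfulness and Individual Rationality

**Theorem 2.** *Algorithm 1 is admissible.*

*Proof.* The scores and the stopping decision do not depend on the current bids. A worker wins below its critical bid, loses above it, and is paid that amount on winning. This gives truthfulness and individual rationality. Each executed slot hires $K$ workers and costs at most $K$, so the other constraints hold. ∎

## V. Lower Bounds

Our examples use explicit numbers, which require the following ranges.

**Assumption 2.** $b_{\min}\le0.6$, $\mu_{\min}\le0.3$ and $L\ge1$.

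### A. Regret Decomposition

Both constructions have two worlds $\omega\in\{0,1\}$ and a switching time $t_1$. We value one unit of budget at $\kappa_t=1/2$ for $t\le t_1$. For $t>t_1$ we value it at $\kappa_t=\rho^\omega$, where $\rho^0=0.6$ and $\rho^1=0.4$.

Let $r_t$ and $p_t$ be the total quality hired and the total payment made in slot $t$. Define the *net gain* and the *early spending* by
$$\Lambda=\sum_t(r_t-\kappa_tp_t),\qquad S=\sum_{t\le t_1}p_t .$$
Starred symbols refer to the baseline.

At most $B-S$ is spent after $t_1$, so $R\le\Lambda+\rho^\omega B+(\frac12-\rho^\omega)S$. For the baseline, the reverse inequality holds up to an additive $K$. Writing $\mathbb E_\omega$ for expectation in world $\omega$, the regret averaged over the two worlds is at least
$$\frac12\sum_\omega\mathbb E_\omega[\Lambda^*-\Lambda]+\frac{\mathbb E_1S^*-\mathbb E_0S^*}{20}-\frac{\mathbb E_1S-\mathbb E_0S}{20}-K.\tag{1}$$
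We will make the second term large and the possible loss from the other terms small.

### B. Unrestricted Bids

**Theorem 3.** *Under Assumption 2, for large $B$ and every $N>K$, each admissible mechanism has regret at least $B/(100K)-O(1)$ on some oblivious instance with three contexts and deterministic bids. This remains true if the mechanism is told the costs, need only pay them, and observes the rewards of all workers present.*

*Proof.* Let $\epsilon=B^{-2}$ and $t_1=\lfloor B/K\rfloor$. Each slot up to $t_1$ contains:

- $K-1$ workers with quality $0.6$ and bid $1$;
- one *light* worker with quality $0.3$ and bid $0.6$;
- one *heavy* worker with bid $0.8$, whose quality is $0.4-\epsilon$ in world 0 and $0.4+\epsilon$ in world 1;
- $N-K-1$ workers with quality $0.3$ and bid $1$.

After $t_1$, all workers have quality $0.6$ and bid $1$ in world 0. They have quality $0.3$ and bid $0.75$ in world 1. Placing the three qualities in increasing order at first coordinates $0,\frac12,1$ and interpolating linearly satisfies Assumption 1.

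Payments are at least bids, so $\Lambda\le(0.1(K-1)+\epsilon)t_1$. Up to $t_1$, the baseline pays $1$ to each of the first $K-1$ workers. It also hires the light worker at $0.6+O(\epsilon)$ in world 0, and the heavy worker at $0.8+O(\epsilon)$ in world 1. Its net gain after $t_1$ is zero. Hence $\Lambda^*-\Lambda\ge-O(1)$ and $\mathbb E_1S^*-\mathbb E_0S^*=0.2\,t_1-O(1)$.

The observations up to $t_1$ have total variation distance at most $2\epsilon t_1$ between the worlds. Since $S\le B$, we get $|\mathbb E_1S-\mathbb E_0S|\le2$. Substituting into (1) completes the proof. ∎

### C. Design of Smooth Instances

Random bids create two obstacles. First, a mechanism that knows the bid distributions can usually outperform a second-price auction. We choose distributions for which the baseline almost maximizes the net gain. Second, a common shift of the qualities that changes the baseline's spending enough would be detected. We therefore place the bids on a fine comb, so that the spending reacts to the *parity* of a shift.

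**Parameters.** Let
$$\ell=\ln B,\qquad m=\lceil B^{2\alpha/(2\alpha+M)}\rceil,\qquad k=\lceil3\log_2B\rceil,$$
$$h=m^{-1/2}\ell^{-4},\qquad \tau=(k+2)h,\qquad \zeta=24(k+1)h.$$
Call $a_j=e^{2hj}-1$, for integers $j\ge0$, the *grid points*. We choose:

- $\sigma$, the least grid point that is at least $\max\{20/\phi,\zeta\}$;
- $n=\min\{\lfloor(N-K+1)/2\rfloor,\lfloor\sigma/\zeta\rfloor\}$ in the adaptive version, and $n=1$ in the oblivious version;
- $\sigma_1$, the least grid point that is at least $\sigma\min\{1,\ell/n\}$.

Let $\sigma_0\le0.1$ be a small constant fixed in Sec. V-D, and suppose $\phi\ge\phi_0=40/\sigma_0$. For large $B$, the grid steps in use lie in $[2h,3h]$, and
$$\sigma\le\sigma_0,\qquad 1\le n\le m,\qquad \zeta\le\sigma/n\le\sigma_1\le\min\{\sigma,\,2\ell\sigma/n\}.\tag{2}$$

**Bids.** A *high* bid is uniform on $[0.95,1]$. A *star* has quality $0.6$ and a high bid. A *filler* has quality $0.3$ and a high bid. Light and heavy workers have a base price $b_i^0$ and a random markup $x_i$.

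| Worker | Quality | $b_i^0$ | Distribution of the markup |
|---|---|---|---|
| light | $0.3$ | $0.6$ | $\mathbb P(x_i\le x)=x/\sigma$ on $[0,\sigma]$ |
| heavy | $0.4e^{-\vartheta}$ (see below) | $0.8$ | $\mathbb P(x_i\le x)=x^2/(\sigma\sigma_1)$ on $[0,\sigma_1]$ |

With the remaining probability $1-\sigma_1/\sigma$, a heavy worker is *inactive*: it makes a high bid, and we set $x_i=J_i=\infty$. For a finite markup, define $J_i$ by $a_{J_i}\le x_i<a_{J_i+1}$ and let
$$b_i=b_i^0\,e^{2hJ_i+\xi_i},$$
where $\xi_i$ is independent and uniform on $(0,h/2)$. Each finite value of $J_i$ has probability at most $6h/\sigma$. Hence all bid densities are at most $20/\sigma\le\phi$.

**Qualities.** There are $H=\lceil2B/m\rceil+1$ *groups* of heavy workers, each with its own context. For each group $g$, independently draw $U\sim\mathrm{Bin}(k,\frac12)$. The group's *level* $U_g$ is the least integer that is at least $U$ and has parity $\omega$. Thus the level has law
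$$\pi_\omega(u)=2^{-k}\binom{k+1}{u}\,\mathbb I(u\equiv\omega\bmod2).\tag{3}$$
Workers of group $g$ have $\vartheta=h(U_g+\frac12)\in(0,\tau)$.

Place the groups on a regular grid in $[\frac13,\frac23]^M$. Place the fixed qualities $0.3$, $0.4$ and $0.6$ at first coordinates $0$, $\frac16$ and $1$. Two groups have $\|s-s'\|^\alpha=\Omega(H^{-\alpha/M})=\Omega(m^{-1/2})$, while their qualities differ by at most $\tau=o(m^{-1/2})$. For any other pair, the quality difference is at most the difference of first coordinates.

So the Hölder condition holds on these contexts. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [13]. We apply this to the metric $\|s-s'\|^\alpha$ and truncate to $[0.3,0.6]$, which gives Assumption 1.

**Arrivals.** Let $T_1=\lfloor B/(2K)\rfloor$ and $t_1=2T_1$. Every slot is padded to $N$ workers with fillers, and all bids are drawn independently.

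- *Stage 1* ($T_1$ slots): $K-1$ stars, $n$ light workers, and $n$ heavy workers of the current group.
- *Stage 2* ($T_1$ slots): $K$ stars.
- *Stage 3* (the remaining slots): $K$ workers with quality $\rho^\omega$ and high bids.

In the adaptive version, the current group is replaced after the slot in which its number of hires reaches $m$. In the oblivious version, it is replaced every $m$ slots. A mechanism makes at most $B/0.6$ hires, so $H$ groups suffice. Each group yields at most $m+n\le2m$ observed rewards. In the oblivious version this bound holds even if unselected workers are observed.

### D. Regret Analysis of Smooth Instances

**Theorem 4.** *Under Assumption 2, there are positive constants $c,\phi_0,B_0$ such that the following holds for all $B\ge B_0$, $N>K$ and $\phi\ge\phi_0$. Every admissible mechanism has regret at least*
$$c\,\min\Big\{\frac{B}{\ln^2B},\ \frac{N\phi B^\beta}{\ln^5B}\Big\}$$
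*on some $\phi$-smooth adaptive instance. The same bound with $N\phi$ replaced by $\phi$ holds on some $\phi$-smooth oblivious instance, even if the rewards of all workers present are observed.*

*Proof.* Put $\gamma=h/\sigma_1$ and $\eta=h+n\tau^2/\sigma$. The following propositions bound the first three terms of (1). Their implied constants do not depend on $\sigma_0$.

**Proposition 3.** *In each world, $\mathbb E_\omega[\Lambda^*-\Lambda]\ge-O(B\eta+1)$.*

**Proposition 4.** *For large $B$, $\mathbb E_1S^*-\mathbb E_0S^*\ge T_1\big(\gamma/2000-O(\eta)\big)$.*

**Proposition 5.** *Every mechanism satisfies $|\mathbb E_1S-\mathbb E_0S|=O(1)$.*

By (1), the average regret is at least $c_1B\gamma-C_1(B\eta+1)$ for positive constants $c_1,C_1$. By (2),
$$n\tau/\sigma=O(\ell^2\gamma),\qquad \eta\le\big(\sigma_0+O(\ell^2\tau)\big)\gamma=(\sigma_0+o(1))\gamma.\tag{4}$$
Fix $\sigma_0=\min\{0.1,\ c_1/(2C_1)\}$. Since $B\gamma\ge Bh\to\infty$, the average regret is $\Omega(B\gamma)$. By (2), this is $\Omega(Bhn/(\ell\sigma))$.

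In the adaptive version $n/\sigma=\Omega(\min\{N\phi,1/\zeta\})$, and in the oblivious version $n/\sigma=\Omega(\min\{\phi,1/\zeta\})$. Also $Bh=\Theta(B^\beta/\ell^4)$ and $h/\zeta=\Theta(1/\ell)$. This gives the stated bounds on average, and hence for some fixed choice of $\omega$ and the levels. ∎

Theorems 1, 2 and 4 together give the minimax rate stated in the abstract.

## VI. Conclusion

We have determined how far the on-line regret bound of [1] can be improved, for fixed $K$ and under Assumptions 1 and 2. Its linear order is unavoidable for unrestricted bids. For independent bids with density bound $\phi\ge\phi_0$ and adaptive arrivals, the optimal order is $\min\{B,N\phi B^\beta\}$ up to logarithms, and a refinement of on-line CACI attains it. The optimal dependence on $N$ under oblivious arrivals and the rate for correlated bids remain open.

## Appendix A. Proof of Proposition 1

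Suppose Algorithm 1 actually executes slots $1,\dots,t_0$. In these slots the baseline earns at most $R+KZ$, which settles the case $t_0=T$.

Otherwise $\sum_{t\le t_0}P_t>B-K$, so $\sum_{t\le t_0}P_t^*>B-K-D$. If the baseline has skipped none of these slots, it has less than $K+D$ left. If it has skipped one, it has less than $K$ left. Each remaining unit of budget buys quality at most $1/b_{\min}$. ∎

## Appendix B. Proof of Proposition 2

We first give an elementary inequality for near-ties, and then apply it to one slot.

**Lemma 1.** *Let $X$ and $Y$ be independent, with densities at most $\phi_X$ and $\phi_Y$. For $w\ge0$,*
$$\mathbb P(0\le X-Y\le w)\le2w\sqrt{\phi_X\phi_Y\,\mathbb P(X\ge Y)}.$$

*Proof.* By continuity there is $z$ with $\phi_Y\mathbb P(X\ge z)=\phi_X\mathbb P(Y\le z)$. Call this common value $v$. Independence gives
$$v^2=\phi_X\phi_Y\,\mathbb P(X\ge z\ge Y)\le\phi_X\phi_Y\,\mathbb P(X\ge Y).$$
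On the event $0\le X-Y\le w$, we have $X\ge z$ or $Y\le z$. Conditioning on $X$ bounds the probability of the first case by $w\phi_Y\mathbb P(X\ge z)=wv$. Conditioning on $Y$ bounds the second by $wv$. ∎

**Lemma 2.** *Condition on everything before the bids of a slot, and suppose $\mu_i\le u_i\le\mu_i+w_i$ for all $i$. Let $q_i=\mathbb P(i\in W)$.*

*(a) If $W=W^*$, then $P-P^*\le\sum_{i\in W}w_i/\mu_{\min}$.*

*(b) $\mathbb P(W\ne W^*)\le(2\phi\sqrt N/\mu_{\min})\sum_iw_i\sqrt{q_i}$.*

*Proof.* The $(K+1)$-th ratio under $u$ is at least the one under $\mu$, which is at least $\mu_{\min}$. This gives (a).

For (b), let $X_i=\ln(u_i/b_i)$, and let $Y_i$ be the $K$-th largest of the $X_j$ with $j\ne i$. These two variables are independent. Since $b_i\le1$, the density of $X_i$ is at most $\phi$. Since $Y_i$ equals one of the $X_j$, its density is at most $N\phi$. Moreover $q_i=\mathbb P(X_i\ge Y_i)$.

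If $W\neq W^*$, some worker $i$ lies in $W\setminus W^*$. Then $K$ other workers have true ratios at least $\mu_i/b_i$, so $Y_i\ge\ln(\mu_i/b_i)$. Therefore
$$0\le X_i-Y_i\le\ln(u_i/\mu_i)\le w_i/\mu_{\min}.$$
Apply Lemma 1 and sum over $i$. ∎

The centered rewards from a cube, in order of observation, are martingale differences with ranges of length one. By the Azuma–Hoeffding inequality, the average of the first $\lambda$ exceeds $\sqrt{2\ln B/\lambda}$ in absolute value with probability at most $2B^{-4}$. Take a union bound over the $O(B)$ cubes and over $\lambda\le KT$. The hypothesis of Lemma 2 then holds in all slots, except with probability $O(B^{-2})$. Slots where it fails contribute $O(1)$ to $\mathbb EZ$ and $\mathbb ED$.

When a cube supplies its $j$-th reward, its count at the start of that slot is at least $j-K$. Hence, on every path,
$$\sum_t\sum_{i\in W_t}w_{t,i}^2\le\Gamma:=8KT\delta^2+16\,d^M(K+1+\ln(KT))\ln B.$$
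Our choice of $d$ gives $\sqrt{T\Gamma}=O(B^\beta\ln B)$. Since $w_{t,i}$ is determined before the bids, $\mathbb E\sum_{t,i}w_{t,i}^2q_{t,i}\le\Gamma$. Lemma 2 and the Cauchy–Schwarz inequality now yield
$$\mathbb EZ\le\frac{2\phi\sqrt N}{\mu_{\min}}\sqrt{NT\Gamma}+O(1),\qquad \mathbb ED\le K\,\mathbb EZ+\frac{\sqrt{KT\Gamma}}{\mu_{\min}}+O(1).\qquad∎$$

## Appendix C. Proof of Proposition 3

Define the *virtual cost* of a worker by
$$\psi_i=\begin{cases}b_i^0+1.2\,x_i&\text{for light and active heavy workers,}\\0.95&\text{for inactive heavy workers,}\\2b_i-0.95&\text{for all other workers.}\end{cases}$$
Let $\bar\theta_i=0.6(1+\sigma)$ for a light worker and $\bar\theta_i=0.8(1+\sigma_1)$ for a heavy worker.

**Lemma 3.** *If $\theta\le1$ and $\mathbb P(b_i\le\theta)>0$, then $\mathbb E[\psi_i\mid b_i\le\theta]\le\theta+3h$. If $i$ is light or heavy and $\theta\le\bar\theta_i$, this expectation is also at least $\theta-3h$.*

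*Proof.* For a worker that is neither light nor heavy, the expectation equals $\theta$.

For a positive grid point $a_j$ in the markup range, $\mathbb E[x_i\mid x_i<a_j]$ is $a_j/2$ for a light worker and $2a_j/3$ for a heavy worker. In both cases,
$$\mathbb E[\psi_i\mid x_i<a_j]=b_i^0(1+a_j).$$
Suppose $b_i^0(1+a_j)<\theta\le b_i^0(1+a_{j+1})\le\bar\theta_i$. Given $\xi_i$, the event $b_i\le\theta$ is either $x_i<a_j$ or $x_i<a_{j+1}$. Hence $\mathbb E[\psi_i\mid b_i\le\theta]$ lies between the same two endpoints as $\theta$, and these differ by at most $3h$.

If $\theta>\bar\theta_i$, the finite markups contribute conditional mean $\bar\theta_i<\theta$. An inactive worker contributes only if $\theta\ge0.95=\psi_i$. ∎

Let $\mathcal F_t$ contain $\omega$, the levels, the mechanism's seed, and everything before the bids of slot $t$. Put $v_i=\mu_i-\kappa_t\psi_i$. Let $V_t$ be the largest sum of the $v_i$ over sets of at least $K$ workers, and let $\bar V_t=\mathbb E[V_t\mid\mathcal F_t]$. We evaluate these in each stage.

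- **Stage 1.** Stars have $v_i>0$, with mean $0.1$. Light workers have $v_i=-0.6x_i\ge-0.06$. Active heavy workers have $v_i=-0.6x_i-0.4(1-e^{-\vartheta})$. All others have $v_i\le-0.075$. The best set consists of the stars and one light or active heavy worker, so $\bar V_t\ge-0.06$.
- **Stage 2.** The best set consists of the $K$ stars, so $\bar V_t=0.1K$.
- **Stage 3.** The $K$ workers of quality $\rho^\omega$ have $|v_i|\le0.03$, with mean zero. Fillers have $v_i\le-0.08$. So $\bar V_t=0$.

In all stages $|V_t|\le K$. Since Stages 1 and 2 have equal length, every tail sum $\sum_{t\ge t_0}\bar V_t$ is nonnegative.

**The mechanism.** Fix $\mathcal F_t$ and the bids other than $b_i$. By truthfulness, all winning bids of $i$ receive the same payment, and every bid below that payment wins. By individual rationality, no bid above it wins. Thus, almost surely, $i$ wins exactly when $b_i\le\theta$ for some $\theta\le1$, and is then paid at least $\theta$.

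By Lemma 3, the expected payment is at least the expected sum of $\psi_i-3h$ over the hired workers. There are $O(B)$ hires in total.

Let $I_t$ indicate that the mechanism has not stopped before slot $t$. It is $\mathcal F_t$-measurable. The sum of $v_i$ over the workers hired in slot $t$ is at most $I_tV_t$, apart from an error of at most $K$ in the single slot where the mechanism stops. Using the nonnegative tail sums,
$$\mathbb E_\omega\Lambda\le\mathbb E_\omega\sum_tI_t\bar V_t+O(Bh+1)\le\mathbb E_\omega\sum_t\bar V_t+O(Bh+1).\tag{5}$$

**The baseline.** It skips no slot of Stages 1 and 2, because $2KT_1\le B$. In Stages 2 and 3, fillers have ratios below $0.32$, so it hires only the $K$ non-fillers and pays each of them $1$. Its net gain in such a slot is exactly $\bar V_t$. The next lemma treats Stage 1.

**Lemma 4.** *Let $f(u)$ be the probability that the baseline hires a heavy worker in a Stage 1 slot whose group has level $u$. In such a slot:*

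*(a) $\mathbb E[r_t^*-p_t^*/2\mid\mathcal F_t]\ge\bar V_t-O(\eta)$.*

*(b) $\mathbb E[p_t^*\mid\mathcal F_t]=\bar p+0.2f(u)+O(\eta)$, where $\bar p$ depends on neither $u$ nor $\omega$.*

*(c) $|f(u)-f(u')|\le8n\tau/\sigma$ for any two levels.*

*Proof.* Stars have ratios at least $0.6$ and all other workers have ratios at most $0.5$. So the stars are hired at price $1$, which is their mean virtual cost. Light workers have ratios above $0.45$, while fillers and inactive workers have ratios below $0.43$. Hence the last winner $i^*$ is the light or active heavy worker that minimizes
$$2hJ_i+\xi_i+\vartheta\,\mathbb I(i\text{ is heavy}).$$

Let $x^{\rm l}$ and $x^{\rm h}$ be the least light and heavy markups, and let $\mathcal N$ be the event $|x^{\rm l}-x^{\rm h}|\le4\tau$. The two minima are independent, and $x^{\rm l}$ has density at most $n/\sigma$. Thus $\mathbb P(\mathcal N)\le8n\tau/\sigma$.

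We have $|2hJ_i+\xi_i-\ln(1+x_i)|\le2h$ and $4h+\vartheta<4\tau/1.1$. So, outside $\mathcal N$, the winner $i^*$ has the type with the smaller minimum, whatever the level. This proves (c).

Outside $\mathcal N$, the non-star with the largest $v_i$ also has that type, since $0.4\vartheta<0.6\cdot4\tau$. Moreover $i^*$ always has the least $J_i$ of its type, so $x_{i^*}$ is within $3h$ of its type's minimum. Consequently both
$$x_{i^*}-\min\{x^{\rm l},x^{\rm h}\}\qquad\text{and}\qquad V_t-\sum_{i\text{ hired}}v_i\tag{6}$$
are nonnegative, are $O(h)$ outside $\mathcal N$, and are $O(\tau)$ on $\mathcal N$. Their expectations are $O(\eta)$.

Let $\theta_i$ be the critical bid of a light or heavy worker. It is independent of that worker's own draws. Since $i^*$ has a finite markup, $i$ wins exactly when $b_i\le\min\{\theta_i,\bar\theta_i\}$, almost surely. Applying Lemma 3 given the other bids, and summing over $i$, gives
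$$\mathbb E\min\{\theta_{i^*},\bar\theta_{i^*}\}=\mathbb E\psi_{i^*}+O(h).$$
It remains to bound the excess of $\theta_{i^*}$ over $\bar\theta_{i^*}$.

- A heavy winner has an excess only if every light markup is at least $\sigma_1$. This has probability $(1-\sigma_1/\sigma)^n\le1/B\le h$.
- If $n\ge2$, a light winner has no excess, because another light worker competes.
- If $n=1$, then $\sigma_1=\sigma$ and the heavy worker is always active. A light winner's excess is $O(\tau)$. It is positive only if $x^{\rm h}\ge\sigma-4\tau$, which has probability at most $8\tau/\sigma$.

Therefore $\mathbb E[p_t^*\mid\mathcal F_t]=K-1+\mathbb E\psi_{i^*}+O(\eta)$. Together with (6), this gives (a). Since
$$\psi_{i^*}=0.6+0.2\,\mathbb I(i^*\text{ is heavy})+1.2\,x_{i^*},$$
it also gives (b), with $\bar p=K-0.4+1.2\,\mathbb E\min\{x^{\rm l},x^{\rm h}\}$. ∎

Summing over the slots, $\mathbb E_\omega\Lambda^*\ge\mathbb E_\omega\sum_t\bar V_t-O(B\eta)$. Subtracting (5) proves Proposition 3. ∎

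## Appendix D. Proof of Proposition 4

We first compare the two priors. We then show that adaptive departures hardly bias the level of the current group. Let $\bar f_\omega=\sum_u\pi_\omega(u)f(u)$.

**Lemma 5.** $\bar f_1-\bar f_0\ge\gamma/384$.

*Proof.* Let $\Delta$ be the least light $J_i$ minus the least heavy $J_i$. Any two offsets $\xi_i$ differ by less than $h/2$. So at level $u$, a heavy worker wins exactly when $2\Delta>u$.

In terms of the binomial variable $U$ that defines the level, this condition is $2\Delta\ge U+1$ in world 1 and $2\Delta\ge U+2$ in world 0. Since $U$ is odd with probability $1/2$,
$$\bar f_1-\bar f_0=\mathbb P(2\Delta=U+1)\ge\tfrac12\min_{1\le j'\le k}\mathbb P(\Delta=j').$$

Fix $j'$. By (2), at least $\sigma/(48nh)$ indices $j$ have $a_j\in[\sigma/(8n),\sigma/(4n)]$, and each of them satisfies $a_{j+k+1}\le\sigma/(2n)$. For such a $j$ and a given pair of one heavy and one light worker, consider three independent conditions.

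- The heavy worker has $J_i=j$. This has probability at least $4ha_j/(\sigma\sigma_1)\ge h/(2n\sigma_1)$.
- The light worker has $J_i=j+j'$. This has probability at least $2h/\sigma$.
- The other $2n-2$ markups exceed $\sigma/(2n)$. This has probability at least $(1-\frac1{2n})^{2n-2}\ge\frac14$.

Together they imply $\Delta=j'$. The resulting events are disjoint over $j$ and over the $n^2$ pairs. Hence
$$\mathbb P(\Delta=j')\ge n^2\cdot\frac{\sigma}{48nh}\cdot\frac{h}{2n\sigma_1}\cdot\frac{2h}{\sigma}\cdot\frac14=\frac{\gamma}{192}.\qquad∎$$

Draw in advance a row $\mathbf z_g$ of $2m$ rewards for each group, and reveal its entries in order as they are needed. Write $\mathbf z=(\mathbf z_g)$. Let $\mathbf y$ collect the mechanism's seed, the bids of Stages 1 and 2, and the rewards of non-heavy workers in those stages. Then $\mathbf y$ is independent of the levels and of $\mathbf z$, and it has the same law in both worlds. The mechanism's run up to $t_1$, including the current group $g(t)$, is a function of $(\mathbf z,\mathbf y)$ that does not depend on $\omega$.

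Let $\mathcal E$ be the event that every row sum is within $3\sqrt{m\ell}$ of $0.8m$. Given the level, the mean of a row sum is within $0.8m\tau\le\sqrt{m\ell}$ of $0.8m$. Hoeffding's inequality gives $\mathbb P_\omega(\mathcal E^c)\le2HB^{-4}=O(B^{-3})$.

For a row with sum $\Sigma$, the derivative of the log-likelihood in the quality $p$ is $(\Sigma-2mp)/(p(1-p))$. On $\mathcal E$ this is $O(\sqrt{m\ell})$ throughout $[0.4e^{-\tau},0.4]$. So the likelihood ratio between any two levels is
$$1+O(\tau\sqrt{m\ell})=1+O(\ell^{-5/2}).$$
Thus in world $\omega$, given $(\mathbf z,\mathbf y)$ with $\mathbf z\in\mathcal E$, the law of $U_{g(t)}$ is within total variation distance $O(\ell^{-5/2})$ of $\pi_\omega$.

By Lemma 4(c) and (4), the values of $f$ differ by $O(\ell^2\gamma)$. Therefore
$$\mathbb E_\omega f(U_{g(t)})=\bar f_\omega+O(\ell^{-1/2}\gamma+B^{-3})=\bar f_\omega+o(\gamma).$$
The baseline's spending in Stage 2 is the same in both worlds. Lemmas 4(b) and 5 now give
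$$\mathbb E_1S^*-\mathbb E_0S^*\ge T_1\big(\gamma/1920-o(\gamma)-O(\eta)\big),$$
which proves the proposition. ∎

## Appendix E. Proof of Proposition 5

As shown in Appendix D, $S\in[0,B]$ is the same function of $(\mathbf z,\mathbf y)$ in both worlds. The rows of $\mathbf z$ are independent within each world, so it suffices to compare the two laws of one row.

Fix $A\subseteq\{0,1\}^{2m}$. Let $G(\vartheta)$ be the probability of $A$ under independent Bernoulli trials with mean $p=0.4e^{-\vartheta}$. It is a polynomial in $p$, and hence an entire function of $\vartheta$.

For complex $|\vartheta|\le2m^{-1/2}$, write $p=x+\mathrm iy$. For large $B$ we have $x\in[0.3,0.5]$ and $y^2=O(1/m)$. Therefore
$$|G(\vartheta)|\le(|p|+|1-p|)^{2m}\le\Big(1+\frac{y^2}{2x(1-x)}\Big)^{2m}\le C$$
for an absolute constant $C$. Cauchy's estimate on discs of radius $m^{-1/2}$ gives
$$|G^{(k+1)}(\vartheta)|\le C\,(k+1)!\,m^{(k+1)/2}\qquad\text{for }\vartheta\in[0,\tau].$$

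By (3), the difference between the two worlds is a finite difference of order $k+1$:
$$\mathbb P_0(\mathbf z_g\in A)-\mathbb P_1(\mathbf z_g\in A)=2^{-k}\sum_{u=0}^{k+1}(-1)^u\binom{k+1}{u}G\big(h(u+\tfrac12)\big).$$
By the mean value theorem for finite differences, its absolute value is at most
$$2^{-k}h^{k+1}\max_{[0,\tau]}|G^{(k+1)}|\le C\,2^{-k}\big((k+1)h\sqrt m\big)^{k+1}\le CB^{-3}.$$
The last step uses $(k+1)h\sqrt m\le1$, which holds for large $B$.

Summing over the $H=O(B)$ rows, the two laws of $\mathbf z$ have total variation distance $O(B^{-2})$. Hence $|\mathbb E_1S-\mathbb E_0S|=O(1)$. ∎
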